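# Conditional Lower Bounds on the Parallel Time of Incoherent Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding with homotopy continuation recovers a bounded $s$-sparse signal to accuracy $O(\epsilon)$ in $O(\log(1/\epsilon))$ consecutive steps, provided the mutual coherence $\mu$ satisfies $\mu s\le\theta<1/2$. We ask whether any parallel algorithm can be much faster. We embed every Boolean straight-line program with $N$ bits of memory and $M\le N^{O(1)}$ instructions in a noiseless recovery problem with $\mu s$ below any given constant, $p=2^{O(N^{3/4}\log^3N)}$ columns, and dynamic range $2^{O(M\log^3N)}$. Assume that some such programs remain sequential for circuits of size $2^{N^{4/5}}$, as is expected of iterated hash functions. Then for no $\delta>0$ do polynomial-size decoders achieve worst-case depth $(\log(1/\epsilon))^{1-\delta}\,\mathrm{polylog}\,p$, even with free preprocessing of the matrix. Under a weaker, support-dependent coherence condition, the embedding has polynomial size, and polylogarithmic depth is impossible unless $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$.

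## I. Introduction

A basic task in signal processing is to estimate an $s$-sparse vector $x^\dagger\in\mathbb R^p$ from
$$y=\Psi x^\dagger+\eta,\qquad \|\eta\|\le\epsilon,\tag{1}$$
where $\Psi\in\mathbb R^{n\times p}$ has unit columns $\psi_i$ and $p\gg n$. Let $\mu=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|$ be the mutual coherence. Jiao, Jin and Lu [1] studied the iteration
$$x^{\ell}=T_{\lambda_\ell}\big(x^{\ell-1}+\Psi^t(y-\Psi x^{\ell-1})\big),\qquad\lambda_\ell=\gamma\lambda_{\ell-1},\tag{2}$$
with $T_\lambda$ a soft or hard thresholding operator. For $\mu s<1/2$ and suitable $\lambda_0$ and $\gamma$, they proved that it reaches $\ell^\infty$ error $O(\epsilon)$ in $O(\ln\epsilon/\ln\gamma)$ steps. Their proof uses $\mu s$ only as an upper bound for
$$\mu_{\mathcal A}=\max_{1\le j\le p}\ \sum_{i\in\mathcal A\setminus\{j\}}|\langle\psi_i,\psi_j\rangle|,\qquad\mathcal A=\operatorname{supp}x^\dagger.\tag{3}$$
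A single step of (2) parallelizes well, but the steps must be taken in order. This note asks whether some other algorithm can avoid a long sequential path.

Related rates were proved in [2], [3], and for unrolled networks in [4], [5]. The lower bounds on such rates that we know of restrict the algorithm. The bound in [6] concerns a class of thresholding networks. The $\Omega(\log(1/\epsilon))$ bound in [7] counts matrix-vector products for linear systems, which can nevertheless be solved in polylogarithmic parallel time [8]. For unrestricted algorithms, sparse approximation is NP-hard [9], and linear programming [10] and the superincreasing knapsack problem [11] are P-complete. These reductions do not produce incoherent matrices, and Remark II.1 explains why gate-by-gate reductions fail here. We know of no earlier result on the parallel hardness of (1) in the regime $\mu s<1/2$.

A *program* acts on $N\ge2$ one-bit cells by $M\ge1$ instructions $w_i\leftarrow\mathrm{op}(w_j,w_l)$, where each $\mathrm{op}$ is a Boolean function of two bits. It maps the initial memory $z$ to the final memory $F(z)$. In Theorem 4 we construct, for any program, an incoherent matrix and sparse vectors $x(z)$ such that $y(z)=\Psi x(z)$ is easy to compute from $z$, while the support of $x(z)$ reveals $F(z)$. Any decoder then runs the program, by Algorithm 1.

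> **Algorithm 1: Running a program by sparse recovery**
> 1. Input: $z\in\{0,1\}^N$. The matrix $\Psi$ depends only on the program.
> 2. Compute $y(z)$, in parallel time $O(\log N)$.
> 3. Find $x^*$ with $\|x^*-x(z)\|_{\ell^\infty}\le K\epsilon$, where $2K\epsilon$ is below the smallest nonzero entry of $x(z)$.
> 4. For $i\le N$, output $1$ if $x_i^*>K\epsilon$, and $0$ otherwise.

Theorem 5 concludes that, under an unproved sequentiality assumption (Assumption III.1), the exponent of $\log(1/\epsilon)$ in [1] is optimal among all polynomial-size decoders. Theorem 6 treats condition (3), for which a standard complexity assumption already excludes polylogarithmic depth.

Several ingredients are borrowed. Geometrically decreasing weights for gates appear in [11], and computation on polynomial encodings in [12], [13]. We also use the small-bias construction of [14], the set-pair configuration of [15], and the matrices of [16].

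## II. Complexity analysis

Logarithms are to base $2$. We begin with a counting lemma. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ in three variables, of degree less than $\Delta$ in each, where $\Delta\le q$.

**Lemma 1.** *Let $0\ne P\in\mathcal P$ and $\nu\ge3$. There are at most $3q^2\Delta^{\nu-2}$ sets $\Omega\subset\mathbb F_q$ of size $\nu$ such that $P$ vanishes at all ordered triples of distinct elements of $\Omega$.*

*Proof.* Fewer than $\Delta$ values $u$ make $P(u,\cdot,\cdot)$ the zero polynomial. At most $\Delta^\nu$ sets consist only of such values.

Every other set contains a $u$ with $P(u,\cdot,\cdot)\ne0$. Given $u$, fewer than $\Delta$ values $v$ make $P(u,v,\cdot)$ the zero polynomial. At most $q\Delta^{\nu-1}$ sets consist of one such $u$ and $\nu-1$ such $v$.

Every remaining set contains distinct $u,v$ with $P(u,v,\cdot)\ne0$, and its other elements are roots of this polynomial. There are at most $q^2\Delta^{\nu-2}$ such sets. ∎

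Next we describe the computations that a matrix can carry out. A *symbol* is a map $a$ from the inputs $z\in\{0,1\}^N$ to a finite alphabet. A *scheme* is a list of symbols $a_1,\dots,a_G$. Each $a_g$ has an alphabet $\Sigma_g$, an integer level $l_g\ge0$, and unit vectors $\phi_g(c)\in\mathbb R^{n_g}$ for $c\in\Sigma_g$, subject to two rules.

- If $l_g=0$, the $\phi_g(c)$ are the standard basis vectors of $\mathbb R^{\Sigma_g}$.
- If $l_g>0$, each coordinate of $\phi_g(a_g(z))$ is a function of a single symbol of lower level, the *parent* of that coordinate.

The *cost* of $a_g$ is $\sigma_g=\max_{c\ne c'}|\langle\phi_g(c),\phi_g(c')\rangle|$. We write
$$h=\max_g l_g\ge1,\qquad A=\max_g|\Sigma_g|,\qquad D=G+\sum_{l_g>0}n_g.$$

**Lemma 2.** *Let $\theta\in(0,1/2)$, and let a scheme satisfy either (a) $\sum_g\sigma_g\le\theta/4$ or (b) $\max_g\sigma_g\le\theta/2$. Then there are a matrix $\Psi\in\mathbb R^{n\times p}$ with unit columns and $n^2\le p\le(AD/\theta)^{O(1)}$, an integer $s\le2G$, and $s$-sparse vectors $x(z)$ such that:*

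- *the nonzero entries of $x(z)$ lie in $[(\theta/D)^{O(h)},2]$;*
- *each entry of $\Psi x(z)$ is identically zero, or is the indicator of an event $a_g(z)=c$ with $l_g=0$;*
- *for each $(g,c)$, a fixed entry of $x(z)$ is nonzero exactly when $a_g(z)=c$.*

*In case (a), $\mu s\le\theta$. In case (b), $\mu_{\mathcal A}\le\theta$ for every $\mathcal A=\operatorname{supp}x(z)$.*

*Proof.* Put $\mu_0=\theta/(4G)$ and $\kappa=\mu_0/(3\sqrt D)$. Give each symbol $a_g$ a block of rows $(g,i)$, $i\le n_g$. For $l_g>0$, let $u_{g,i}$ be the function that expresses $\phi_g(a_g(z))_i$ through its parent. Set it to zero on letters that never occur, so that $|u_{g,i}|\le1$.

For $c\in\Sigma_g$, define a vector $v_{g,c}$ as the sum of a head and a tail. The head is $\phi_g(c)$, placed in block $g$. The tail has the entry $-\kappa^{l_{g'}-l_g}u_{g',i}(c)$ in each row $(g',i)$ whose parent is $a_g$, and is zero elsewhere. Let
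$$y(z)=\sum_g\kappa^{l_g}v_{g,a_g(z)}.\tag{4}$$
In a row of positive level, the head and the parent's tail cancel. In a block $g$ of level zero, $y(z)$ equals $e_{a_g(z)}$. So $y(z)$ has the stated form.

Each tail is orthogonal to its own head and has norm at most $\kappa\sqrt D=\mu_0/3$. Hence $1\le\|v_{g,c}\|\le2$, and the tails change any inner product by at most $\mu_0$. For $(g,c)\ne(g',c')$, the normalized vectors $\hat v_{g,c}$ therefore satisfy
$$|\langle\hat v_{g,c},\hat v_{g',c'}\rangle|\le\begin{cases}\sigma_g+\mu_0,&g=g',\\ \mu_0,&g\ne g'.\end{cases}\tag{5}$$

We now split each vector into copies. Let $\rho_g=\lfloor\sigma_g/\mu_0\rfloor+1$ in case (a), and $\rho_g=1$ in case (b). Reserve $\rho_g$ new rows for each pair $(g,c)$, and define the columns
$$\psi_{g,c,j}=\rho_g^{-1/2}\,\hat v_{g,c}\oplus(e_j-\rho_g^{-1}\mathbf 1),\qquad j=1,\dots,\rho_g,$$
with the second part in the reserved rows. For fixed $(g,c)$ these columns are orthonormal, and their sum is $\rho_g^{1/2}\hat v_{g,c}\oplus0$.

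Set $x(z)_{g,c,j}=\kappa^{l_g}\|v_{g,c}\|\rho_g^{-1/2}$ if $c=a_g(z)$, and zero otherwise. By (4), $\Psi x(z)=y(z)\oplus0$. The sparsity is $s=\sum_g\rho_g\le2G$, and the nonzero entries lie in $[\kappa^h/\sqrt{2G},2]$.

In case (a), $(\sigma_g+\mu_0)/\rho_g\le2\mu_0$, so (5) gives $\mu\le2\mu_0$ and $\mu s\le\theta$. In case (b), the support has one column for each symbol, so (5) gives $\mu_{\mathcal A}\le\theta/2+G\mu_0\le\theta$.

Finally, let $n_0$ be the number of rows so far, and let $m$ be the least prime with $m\ge\max(n_0,3/\mu_0)$. The normalized indicators of the graphs of all polynomials of degree at most $5$ over $\mathbb F_m$ form an $m^2\times m^6$ matrix of coherence at most $5/m\le2\mu_0$ [16]. Append it as a diagonal block, and extend $x(z)$ by zeros. All the bounds are preserved, and $n^2\le4m^4\le p$. ∎

Call a quantity *available* if it is a function of a single symbol already in the scheme. The next lemma combines information from several symbols at exponentially small cost.

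**Lemma 3.** *Let $a$ be a symbol with alphabet $\{0,1\}^k$, $k\ge2$. Suppose that every tuple of $k-1$ of its bits is available. Then $a$ can be appended to the scheme, with vectors of dimension $2^k-1$ and cost $1/(2^k-1)$.*

*Proof.* Put $\chi_I(c)=(-1)^{\sum_{i\in I}c_i}$ and $\phi(c)=(2^k-1)^{-1/2}(\chi_I(c))_{I\subsetneq\{1,\dots,k\}}$. Each coordinate omits a bit, so it is available. For $c\ne c'$, the sum of $\chi_I(c)\chi_I(c')$ over all $I$ vanishes. The sum over proper subsets is thus $\pm1$. ∎

For $\theta\in(0,1/2)$ we choose the parameters
$$\Lambda=\Big\lceil\log\frac{NM}\theta\Big\rceil,\quad\Delta=\lceil N^{1/4}\rceil,\quad\nu=24\Lambda+3,\quad q=2^{\nu\Lambda},\quad k=\binom\nu3.\tag{6}$$
Then $\Lambda\ge2$ and $\Delta\le2^{\Lambda-1}$. Also $k\ge\nu^2(\nu-3)/6=4\nu^2\Lambda$, that is, $2^k\ge q^{4\nu}$. The main result is unconditional.

**Theorem 4.** *Let a program with $N$ cells and $M$ instructions compute $F$, and let $\theta\in(0,1/2)$. There are a matrix $\Psi\in\mathbb R^{n\times p}$ with unit columns and an integer $s$ with*
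$$\mu s\le\theta,\qquad n^2\le p\le2^{O(N^{3/4}\Lambda^3)},\qquad s\le2^{O(\Lambda^3)},$$
*and $s$-sparse vectors $x(z)$, $z\in\{0,1\}^N$, such that:*

*(i) the nonzero entries of $x(z)$ lie in $[2^{-O(M\Lambda^3)},2]$;*

*(ii) each entry of $y(z)=\Psi x(z)$ is identically zero, or is the indicator that $z$ solves a fixed linear system over $\mathbb F_2$;*

*(iii) for $i\le N$, $x_i(z)\ne0$ if and only if $F(z)_i=1$.*

*The implied constants are absolute.*

*Proof.* We build a scheme of total cost at most $\theta/4$.

*Encoding the memory.* Fix $H\subset\mathbb F_q$ of size $\Delta$, and identify the cells with distinct points of $H^4$. For a memory state $w$, let $f_w$ be the polynomial in four variables, of degree less than $\Delta$ in each, that equals $w$ on the cells and vanishes on the rest of $H^4$. The map $w\mapsto f_w$ is $\mathbb F_2$-linear. For $C\subset\mathbb F_q$, let
$$R_C(w)=\big(f_w|_{X_i=u}\big)_{1\le i\le4,\ u\in C}\in\mathcal P^{4|C|}.$$
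This list of restrictions determines $f_w$ at every point with a coordinate in $C$. For the current state $w=w(z)$ we maintain the invariant
$$R_C(w)\text{ is available for every }C\subset\mathbb F_q\text{ with }|C|=\nu-3.\tag{7}$$
It holds initially, because we take these $R_C(z)$ as the symbols of level zero.

*Enlarging a set.* Assume (7), and let $E\subset\mathbb F_q$ with $|E|\le\nu$. We claim that $R_E(w)$, with alphabet $\mathcal P^{4|E|}$, can be appended within two more levels, at total cost at most
$$3q^2\Delta^{\nu-2}\Big/\binom q\nu+\frac{4\nu^4+2}{q^\nu}.\tag{8}$$

Let $c\in\mathcal P^{4|E|}$, and let $\Omega\subset\mathbb F_q$ have size $\nu$. List the values of all components of $c$ at all ordered triples of distinct elements of $\Omega$ as $t_0(c),t_1(c),\dots$. There are $4|E|\cdot6k\le4\nu^4$ values. For $\alpha,\beta\in\mathbb F_{q^\nu}$ define, following [14], the $\mathbb F_2$-linear form
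$$\xi^{\Omega,\alpha,\beta}(c)=\operatorname{Tr}\Big(\beta\sum_it_i(c)\,\alpha^i\Big),$$
where $\operatorname{Tr}$ is the trace from $\mathbb F_{q^\nu}$ to $\mathbb F_2$. Grouping the terms by the set $B$ underlying the triple gives
$$\xi^{\Omega,\alpha,\beta}=\sum_{B\subset\Omega,\ |B|=3}\xi_B^{\Omega,\alpha,\beta}.$$

For each $(\Omega,\alpha,\beta)$, consider the $k$-bit symbol $\big(\xi_B^{\Omega,\alpha,\beta}(R_E(w))\big)_B$. Its bit $B'$ depends only on values of $f_w$ at points whose coordinates include the three elements of $B'$. If $B'\ne B$, then $B'$ meets $\Omega\setminus B$. Hence all bits other than $B$ are determined by $R_{\Omega\setminus B}(w)$, which is available by (7). So Lemma 3 appends this symbol. There are $J=\binom q\nu q^{2\nu}\le q^{3\nu}$ such symbols, and their total cost is $J/(2^k-1)\le2q^{-\nu}$.

Now append $R_E(w)$ with the vectors
$$\phi(c)=J^{-1/2}\Big((-1)^{\xi^{\Omega,\alpha,\beta}(c)}\Big)_{\Omega,\alpha,\beta}.$$
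Each coordinate of $\phi(R_E(w))$ is determined by the parity of one of the $k$-bit symbols, so it is available. For $c\ne c'$, averaging over $\beta$ gives
$$\langle\phi(c),\phi(c')\rangle=\Pr_{\Omega,\alpha}\Big[\sum_it_i(c-c')\,\alpha^i=0\Big],$$
with $\Omega$ and $\alpha$ uniform. Some component of $c-c'$ is a nonzero polynomial. By Lemma 1, the $t_i(c-c')$ all vanish for at most $3q^2\Delta^{\nu-2}$ sets $\Omega$. For every other $\Omega$, fewer than $4\nu^4$ values $\alpha$ are roots. This proves (8).

*Executing an instruction.* Let $w_i\leftarrow\mathrm{op}(w_j,w_l)$ change $w$ to $w'$. Let $U$ be the set of first coordinates of the cells $i,j,l$. For every $C$ of size $\nu-3$, append $R_{C\cup U}(w)$ as above. This symbol determines $R_C(w)$ and the bits $w_i,w_j,w_l$. It therefore determines
$$R_C(w')=R_C(w)+(w_i'+w_i)R_C(e_i),$$
and (7) holds for $w'$.

The number of sets $C$ is $\binom q{\nu-3}$, which is at most $(2\nu/q)^3\binom q\nu$ and at most $q^{\nu-3}$. By (8), the instruction costs at most
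$$\frac{24\nu^3\Delta^{\nu-2}}q+\frac{4\nu^4+2}{q^3}\le\frac{96\nu^3+4\nu^4+2}{2^\nu}\,4^{-\Lambda}\le4^{-\Lambda}.\tag{9}$$
Here we used $\Delta^{\nu-2}/q\le2^{2-\nu-2\Lambda}$, $q^{-3}\le2^{-\nu-2\Lambda}$ and $\nu\ge51$.

*Reading the output.* After the last instruction, each bit $F(z)_i$ is available by (7). Append it with the standard basis of $\mathbb R^2$, at cost zero. The total cost is at most $M4^{-\Lambda}\le\theta/4$, and $h\le2M+1$.

There are at most $q^\nu(1+M(J+1))+N$ symbols. Those of positive level have dimension at most $\max(2^k,J)$, so $\log D=O(\Lambda^3)$. Moreover,
$$\log A\le\max(k,\,4\nu\Delta^3\log q)=O(N^{3/4}\Lambda^3).$$
Lemma 2(a) now gives the size bounds and (i). It gives (ii) because the symbols of level zero are linear in $z$, and (iii) after a reordering of the columns. ∎

**Remark II.1.** The data cannot depend affinely on the input bits over $\mathbb R$, as they do in gate-by-gate reductions. If $\mu s\le1/4$, any $4s$ columns are linearly independent. So, varying two input bits, $y(00)+y(11)=y(01)+y(10)$ forces the same identity for $x$. An entry of $x$ that vanishes on three of the four inputs then vanishes on the fourth, and (iii) fails even for one AND gate.

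**Remark II.2.** With one column for each memory state and time step, an embedding of size $(2^NM)^{O(1)}$ is immediate. It gives no hardness, since that many processors can run any program quickly by composing transition tables. The point of Theorem 4 is that $p=2^{o(N)}$ for polynomial $M$. This rests on the balance in (9): each instruction renews about $q^{\nu-3}$ symbols, at a cost of about $q^{2-\nu}$ each.

## III. Lower bounds and discussions

We first fix the model of computation, and then derive the lower bounds for the two coherence conditions.

### A. Decoders

Fix a constant $K\ge1$, and let $\epsilon=2^{-L}$. An *$L$-bit decoder* for $(\Psi,s)$ is a Boolean circuit of fan-in two that reads $y$ in fixed-point format and writes $x^*$ with $O(L)$ bits per entry. It must achieve $\|x^*-x^\dagger\|_{\ell^\infty}\le K\epsilon$ whenever (1) holds, $x^\dagger$ is $s$-sparse, and $\|x^\dagger\|_{\ell^\infty}\le2$. Its size measures work, and its depth measures parallel time. The circuit may depend on $\Psi$ in any way, so preconditioning and training are free.

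The argument of [1] gives an upper bound in this model. Let $\mu_{\mathcal A}\le\theta<1/2$, and let $x$ be supported in $\mathcal A$ with $\ell^\infty$ error at most $e$. If $x+\Psi^t(y-\Psi x)$ is computed to entrywise precision $\epsilon$, it is entrywise within $\theta e+2\epsilon$ of $x^\dagger$. Soft thresholding at a level in $[\theta e+2\epsilon,\theta e+3\epsilon]$ keeps the support in $\mathcal A$, and leaves an error of at most $2\theta e+5\epsilon$. Thus, for fixed $\theta$, $n\le p$ and $K\ge6/(1-2\theta)$, there are decoders of
$$\text{size }(pL)^{O(1)}\quad\text{and depth }O(L\log(pL)).\tag{10}$$

### B. The mutual coherence condition

By (10), excluding polynomial-size decoders of polylogarithmic depth would prove $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$. We therefore work under a hypothesis.

**Assumption III.1.** For all $\delta\in(0,1)$ and $b\ge1$, there is a sequence of programs with $N\to\infty$ cells and $M\le N^{O(1)}$ instructions, none of which is computed by a circuit of size $2^{N^{4/5}}$ and depth $M^{1-\delta}N^b$.

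The assumption holds if some hash function, computed by a program of polynomial length on $N$ cells, has the following property: for every polynomial $t$, circuits of size $2^{N^{4/5}}$ need depth $\Omega(t)$ to compute its $t$-th iterate. This is the sequentiality of hash chains used in [17], [18], taken against circuits of subexponential size.

**Theorem 5.** *Fix $\theta\in(0,1/2)$, $\delta\in(0,1)$ and $b\ge1$. Suppose that every $(\Psi,s)$ with $n^2\le p$ and $\mu s\le\theta$ has, for every $L$, an $L$-bit decoder of size $O((pL)^b)$ and depth $O(L^{1-\delta}\log^b(pL))$. Then every program with $N$ cells and $M\le N^{O(1)}$ instructions is computed by a circuit of size $2^{O(N^{3/4}\log^3N)}$ and depth $o(M^{1-\delta}N^b)$. In particular, no such decoders exist under Assumption III.1.*

*Proof.* Take $\Psi$ from Theorem 4, where now $\Lambda=O(\log N)$. By (i), we can choose $L=O(M\log^3N)$ so that all nonzero entries of $x(z)$ exceed $2K\epsilon$. By (iii), Algorithm 1 then outputs $F(z)$.

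A consistent linear system in $z$ reduces to at most $N$ equations. So by (ii), Step 2 has size $O(nN^2)$ and depth $O(\log N)$. Step 4 has size $O(NL)$ and depth $O(\log L)$. Step 3 has size $2^{O(N^{3/4}\log^3N)}$ and depth $O(M^{1-\delta}N^{3b/4}\log^{3b+3}N)$. Adding these gives the claim. ∎

The proof uses only noiseless data with entries in $\{0,1\}$, and $\theta$ may be any positive constant below $1/2$. Tightening the constant in the coherence condition therefore does not help. The difficulty lies in finding the support: for a support known in advance, one multiplication by a pseudoinverse has depth $O(\log(pL))$.

### C. The support-dependent condition

Now require the decoder to succeed for all $x^\dagger$ with $\|x^\dagger\|_{\ell^\infty}\le2$ whose support satisfies $\mu_{\mathcal A}\le\theta$. The upper bound (10) still applies. By a Neumann series, these supports also satisfy the exact recovery condition of [19], with constant $\theta/(1-\theta)$.

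**Theorem 6.** *Fix $\theta\in(0,1/2)$. For every program there are a matrix $\Psi$ with unit columns and $n^2\le p\le(NM)^{O(1)}$, and vectors $x(z)$ whose supports satisfy $\mu_{\mathcal A}\le\theta$, such that (ii) and (iii) of Theorem 4 hold and the nonzero entries lie in $[(NM)^{-O(M)},2]$. The implied constants depend on $\theta$.*

*Suppose that, for some $\delta\in(0,1]$, decoders for this condition always exist with size $(pL)^{O(1)}$ and depth $L^{1-\delta}\log^{O(1)}(pL)$. Then every circuit with $M$ gates and inputs has an equivalent circuit of size $M^{O(1)}$ and depth $M^{1-\delta}\log^{O(1)}M$. For $\delta=1$, this gives $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$.*

*Proof.* Let $d=\lceil\log(1/\theta)\rceil+2$, and add unused cells so that $N>d$. In the spirit of [20], we keep every tuple $w_I$ of $d-1$ cells available, starting with the tuples $z_I$ at level zero.

Before each instruction, append by Lemma 3 all tuples of $d$ cells, and then all tuples of $d+1$ cells. Each costs at most $1/(2^d-1)\le\theta/2$. After $w_i\leftarrow\mathrm{op}(w_j,w_l)$, the new tuple $w'_I$ is a function of $w_{I\cup\{j,l\}}$, so it is available. Append the output bits at cost zero.

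This scheme has $h\le2M+1$, $A\le2^{d+1}$ and $D=O(MN^{d+1})$. Lemma 2(b) gives the first claim. A circuit with $M$ gates and inputs is a program with at most $M$ cells and instructions. Algorithm 1 with $L=O(M\log M)$ then gives the second claim, as in Theorem 5. ∎

## IV. Conclusion

We have shown that noiseless sparse recovery with arbitrarily small constant $\mu s$ can simulate every polynomial-length program on $N$ bits, using $2^{o(N)}$ columns. Under Assumption III.1, the sequential length $\log(1/\epsilon)$ of the continuation path in [1] thus cannot be replaced by a smaller power, for any polynomial-size decoder.

These are asymptotic worst-case statements at superpolynomial dynamic range, and they do not address random matrices. We have not obtained an embedding of polynomial size under $\mu s<1/2$ itself. Whether $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$ alone excludes polylogarithmic depth in that case remains open.
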